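# Decay parameter, exact asymptotics and Yaglom limits of stable queueing networks stopped when empty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markovian queueing networks with $d\ge2$ nodes, stopped when they become empty. The class contains Jackson networks with batch arrivals and networks whose arrivals are blocked at empty nodes. We assume that the network is irreducible and stable, and that the moment generating function of its jumps has an open domain. The decay parameter $\lambda_{\mathcal C}$ is at most an explicit bottleneck rate, and the process is $\lambda_{\mathcal C}$-positive exactly when the inequality is strict. In every dimension, the transition probabilities and the tail of the busy period are asymptotic to multiples of $t^{-\beta}e^{-\lambda_{\mathcal C}t}$ with $\beta\in\{0,\frac12,\frac32\}$. The Yaglom limit exists from every state. It depends on that state if and only if the process is $\lambda_{\mathcal C}$-transient and has several bottlenecks. For two nodes with blocked arrivals, $\lambda_{\mathcal C}$ and $\beta$ are determined explicitly.

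**Keywords:** queueing network, decay parameter, busy period, quasi-stationary distribution, Yaglom limit

**AMS Subject Classification:** Primary 60J27; Secondary 60K25, 60J35

## 1. Introduction

Let $\mathcal C$ be an irreducible class of a Markov chain with transition function $(p_{xy}(t))$. Kingman [12] showed that $-t^{-1}\log p_{xy}(t)$ has the same limit $\lambda_{\mathcal C}$ for all $x,y\in\mathcal C$. This *decay parameter* is the abscissa of convergence of
$$G_\lambda(x,y)=\int_0^\infty e^{\lambda t}p_{xy}(t)\,dt .$$
For a queue stopped when it empties, one wants to know the value of $\lambda_{\mathcal C}$, the finer behaviour of $p_{xy}(t)$, and the state of the system late in a long busy period. One-dimensional answers are given by Seneta [18], Kesten [11] and Li and Chen [14]. Y. Li [15] took up the decay problem for networks.

We consider networks that evolve as follows.

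(i) There are $d\ge2$ nodes, and $X(t)\in\mathbf Z_+^d$ is the vector of queue lengths.

(ii) A nonzero batch $z\in\mathbf Z_+^d$ arrives at rate $b_0(z)$. The choice $b_0=0$ is allowed.

(iii) While node $r$ is nonempty, the state also changes by $z$ at rate $b_r(z)$, where $z\ne0$ and $z+e_r\in\mathbf Z_+^d$. Each of $b_0,\dots,b_d$ has finite total mass.

(iv) The process stops at the time $\tau$ at which it reaches $0$.

With $A(x)=\{0\}\cup\{r:x_r>0\}$, the generator is
$$Qf(x)=\sum_{r\in A(x)}\sum_z b_r(z)[f(x+z)-f(x)],\qquad x\in\mathcal C:=\mathbf Z_+^d\setminus\{0\}.\tag{1.1}$$
Service at rate $\mu_r$ with routing probabilities $\gamma_{rs}$ corresponds to $b_r(e_s-e_r)=\mu_r\gamma_{rs}$ and $b_r(-e_r)=\mu_r\gamma_{r0}$. Putting the external arrivals into $b_0$ gives a *Jackson network with batch arrivals*. Putting the arrivals at node $r$ into $b_r$, with $b_0=0$, gives the *blocked network* of [15].

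We use the following conventions.

(C-1) The $e_r$ are the unit vectors, $\mathbf 1=(1,\dots,1)$, and $|\cdot|$ is the $\ell^1$ norm. The relations $\le$ and $<$ between vectors hold in every coordinate.

(C-2) $f_\theta(x)=e^{\theta\cdot x}$. The letters $c,C$ denote positive constants, and $f\asymp g$ means $cg\le f\le Cg$.

(C-3) A matrix $M$ with nonpositive off-diagonal entries is an *M-matrix* if $M^{-1}$ exists and is nonnegative. This holds if and only if $Mw>0$ for some $w\ge0$. If it fails, then $My\le0$ for some nonzero $y\ge0$ (see [2]).

Define
$$\psi_r(\theta)=\sum_z b_r(z)(e^{\theta\cdot z}-1),\qquad \Psi=\sum_{r=0}^d\psi_r,\qquad M(\theta)=\big(-\partial_s\psi_r(\theta)\big)_{1\le r,s\le d},$$
and $\mathcal D=\{\theta:\Psi(\theta)<\infty\}$.

**Definition 1.1.** A point $\theta\in\mathcal D$ is *stable* if $M(\theta)$ is an M-matrix and the row vector $a(\theta)=\nabla\psi_0(\theta)M(\theta)^{-1}$ satisfies $a(\theta)<\mathbf 1$.

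Throughout we assume:

**(A1)** $\mathcal C$ is irreducible. **(A2)** $\mathcal D$ is open. **(A3)** The point $0$ is stable.

Bounded, Poisson and geometric batches satisfy (A2). For an open Jackson network, (A1) holds if every node can be reached from outside, and (A3) says that all traffic intensities are below one. For the blocked network, (A3) is the subcritical case of [15]. Its supercritical case reduces to this one (Remark 5.1).

**Definition 1.2.** Let $\Theta=\{\theta\in\mathcal D:\psi_r(\theta)\le0,\ 1\le r\le d\}$ and
$$\bar\lambda_k=\sup_{\theta\in\Theta}\,[-\psi_0(\theta)-\psi_k(\theta)],\qquad\bar\lambda=\min_{1\le k\le d}\bar\lambda_k.\tag{1.2}$$
Node $k$ is a *bottleneck* if $\bar\lambda_k=\bar\lambda$.

**Definition 1.3.** The process is *$\lambda_{\mathcal C}$-transient* if $G_{\lambda_{\mathcal C}}<\infty$, *$\lambda_{\mathcal C}$-positive* if $e^{\lambda_{\mathcal C}t}p_{xy}(t)$ has a positive limit, and *$\lambda_{\mathcal C}$-null* otherwise (see [1]). The *Yaglom limit* from $x$ is the limit of $P_x(X(t)\in\cdot\mid\tau>t)$ as $t\to\infty$.

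Our main results, Theorems 4.1 and 4.2, show that under (A1)–(A3) exactly one of three cases occurs.

| Case | Decay parameter | Type | Order of $p_{xy}(t)$ and $P_x(\tau>t)$ |
|---|---|---|---|
| I | $0<\lambda_{\mathcal C}<\bar\lambda$ | positive | $e^{-\lambda_{\mathcal C}t}$ |
| II | $\lambda_{\mathcal C}=\bar\lambda$ | null | $t^{-1/2}e^{-\bar\lambda t}$ |
| III | $\lambda_{\mathcal C}=\bar\lambda$ | transient | $t^{-3/2}e^{-\bar\lambda t}$ |

Yaglom limits exist in all three cases. In case III they span a space whose dimension is the number of bottlenecks.

For $d=2$ and $b_0=0$, Theorem 5.1 decides the case and gives $\lambda_{\mathcal C}$ explicitly. For other networks we give explicit sufficient conditions for cases I and III (Theorem 3.2), but no closed formula for $\lambda_{\mathcal C}$ in case I.

These results differ from Theorems 3.3 and 4.1 of [15]. Those assert that the blocked network is always $\lambda_{\mathcal C}$-transient, with decay parameter $\lambda_*=\max_\theta\min_{r\ge1}(-\psi_r(\theta))$. The bound $\lambda_{\mathcal C}\ge\lambda_*$ proved there is correct. The argument for equality replaces $\lambda_*\sum_r1\{x_r>0\}$ by $\lambda_*$, and Example 6.1 shows that both assertions can fail.

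The closest work on networks concerns convergence to equilibrium. Blanc [3, 4] studied relaxation times, using boundary value problems for two nodes. Ignatiouk-Robert [9] and Ignatiouk-Robert and Tibi [10] studied the essential spectral radius of Jackson networks. For single arrivals, the rates $\bar\lambda_k$ and the vectors $\theta^k$ of Section 2 appear in [10]. The three exponents are known for random walks on a half-line (Lalley [13]). Foley and McDonald [8] constructed chains whose Yaglom limit depends on the initial state. To our knowledge, neither exact asymptotics nor Yaglom limits were known for general networks of the form (1.1).

The main difficulty is that a long busy period could be sustained by large queues moving from one face of the orthant to another. We show that, at the rate $\lambda_{\mathcal C}$, only a finite set and tubes of bounded width around the bottleneck axes matter.

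Section 2 contains preliminaries. Section 3 bounds $\lambda_{\mathcal C}$ and proves this reduction. Section 4 gives the asymptotics and the Yaglom limits. Section 5 treats two nodes, and Section 6 gives examples.

## 2. Preliminaries

Write $\Psi_x=\sum_{r\in A(x)}\psi_r$, so that $Qf_\theta(x)=\Psi_x(\theta)f_\theta(x)$. For $a\in\mathbf R_+^d$ put $\Psi^a=\psi_0+\sum_{r\ge1}a_r\psi_r$.

The set $\mathcal D$ is convex and contains every point below any of its points. On $\mathcal D$, each $\psi_r$ is smooth, convex and nondecreasing in $\theta_s$ for $s\ne r$. By (A1), the jumps generate $\mathbf Z^d$ as a semigroup. Hence $\Psi^a$ is strictly convex for $a>0$, and $\{\Psi\le0\}$ is a compact subset of $\mathcal D$.

The stable points form an open set. If $M(\theta)$ is an M-matrix, then $\theta$ minimizes $\Psi^{a(\theta)}$. Moreover,
$$\psi_r(\theta')\le\psi_r(\theta)\ \ (1\le r\le d)\quad\Longrightarrow\quad\theta'\ge\theta,\tag{2.1}$$
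because convexity gives $M(\theta)(\theta'-\theta)\ge0$. In particular, $\Theta\subset\mathbf R^d_+$.

The state $0$ is accessible. Indeed, let $w=M(0)^{-1}\mathbf 1>0$ and let $r$ minimize $w_r$. Some jump $z$ of node $r$ has $z\cdot w<0$, which forces $z=-e_r$.

For $\theta\in\mathcal D$, let $P^\theta$ be the law of the *tilted network* with rates $b_r(z)e^{\theta\cdot z}$. It satisfies (A1) and (A2), and it satisfies (A3) if $\theta$ is stable. For a stopping time $S\le\tau$ and an $\mathcal F_S$-measurable $Y\ge0$, the likelihood ratio formula reads
$$E_x\big[Ye^{\lambda S}f_\theta(X(S));S<\infty\big]=f_\theta(x)\,E^\theta_x\Big[Ye^{\int_0^S(\lambda+\Psi_{X(t)}(\theta))dt};S<\infty\Big].\tag{2.2}$$

The first lemma attaches a tilt to each node.

**Lemma 2.1.** *The supremum in (1.2) is attained and positive. For $0<\lambda\le\bar\lambda_k$, the set $\Theta_k(\lambda)=\{\theta\in\Theta:(\psi_0+\psi_k)(\theta)\le-\lambda\}$ has a least element $\theta^k=\theta^k(\lambda)$, with the following properties.*

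(i) *$\psi_r(\theta^k)=0$ for $r\ne0,k$, $(\psi_0+\psi_k)(\theta^k)=-\lambda$, and $\theta^k_k>0$. With $\kappa_k=-\psi_k(\theta^k)\ge\lambda$,*
$$\lambda+\Psi_x(\theta^k)=\kappa_k1\{x_k=0\}.\tag{2.3}$$

(ii) *$\theta^k(\lambda)$ is nondecreasing and left-continuous, and tends to $0$ as $\lambda\downarrow0$.*

(iii) *If $\lambda\le\bar\lambda$, $j\ne k$ and $\theta^j_k\ge\theta^k_k$, then $\theta^k\le\theta^j$ and $\theta^k\ne\theta^j$.*

*Proof.* Differentiate at $0$ in the direction $M(0)^{-1}(e_k+\varepsilon\mathbf 1)$. The derivatives of $\psi_1,\dots,\psi_d$ are negative, and that of $\psi_0+\psi_k$ is $a_k(0)-1+O(\varepsilon)<0$. So all these functions are negative at some point $\theta^\circ$, and $\bar\lambda_k>0$. The sets $\Theta_k(\lambda)\subset\{\Psi\le0\}$ are compact, so the supremum is attained.

By monotonicity, $\Theta_k(\lambda)$ is closed under coordinatewise minima. It therefore has a least element. At this point $\psi_k\le-\lambda$, because $\psi_0\ge0$ on $\Theta$, and so $\theta^k_k>0$. If the constraint $\psi_r\le0$ with $r\ne k$ were slack, we could lower coordinate $r$. If $\psi_0+\psi_k\le-\lambda$ were slack, we could lower coordinate $k$. This proves (i).

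The sets $\Theta_k(\lambda)$ decrease in $\lambda$, and the left limit of $\theta^k$ at $\lambda$ lies in $\Theta_k(\lambda)$. By convexity, so does $(\lambda/\bar\lambda_k)\theta^k(\bar\lambda_k)$. This proves (ii).

In (iii), $\theta^j\wedge\theta^k\in\Theta_k(\lambda)$, and $\psi_k(\theta^k)<0=\psi_k(\theta^j)$. □

The next lemma shows that tilting at a bottleneck makes that node, and no other, critical. Let $M_{(k)}$ be $M$ without its $k$th row and column.

**Lemma 2.2.** (i) *If $0<\lambda\le\bar\lambda$ and $\lambda<\bar\lambda_k$, then $\theta^k(\lambda)$ is stable.*

(ii) *The point $\theta=\theta^k(\bar\lambda_k)$ is not stable, but $M_{(k)}(\theta)$ is an M-matrix. There is $a>0$ with $a_k=1$ and $\nabla\Psi^a(\theta)=0$. If $k$ is a bottleneck, then $a_j<1$ for all $j\ne k$.*

*Proof.* (i) Let $\theta=\theta^k(\lambda)$. Some convex combination $\theta'$ of $\theta^k(\bar\lambda_k)$ and $\theta^\circ$ satisfies all the constraints of $\Theta_k(\lambda)$ strictly. Put $w=\theta'-\theta\ge0$. Convexity gives $\nabla\psi_r(\theta)\cdot w<0$ for $r\ne0,k$, and $\nabla(\psi_0+\psi_k)(\theta)\cdot w<0$. Since $\nabla\psi_0\ge0$, we get $M(\theta)w>0$, so $M(\theta)$ is an M-matrix.

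Let $a=a(\theta)$. As $\nabla\Psi^a(\theta)\cdot w=0$, the same inequalities force $a_k<1$. Now
$$\Psi^a(\theta^j(\lambda))=-\lambda+(1-a_j)\kappa_j,\qquad1\le j\le d.\tag{2.4}$$
Since $\theta$ minimizes $\Psi^a$, this gives $(1-a_j)\kappa_j\ge(1-a_k)\kappa_k>0$.

(ii) The point $\theta^\circ$ verifies Slater's condition. The Kuhn–Tucker theorem therefore gives $a\ge0$ with $a_k=1$ and $\nabla\Psi^a(\theta)=0$. Hence $\theta$ is not stable.

Let $J$ be a nonempty set of nodes with $k\notin J$. By (A1), customers can reach $J$ from the state $e_k$. Thus
$$\partial_s\psi_r(\theta)>0\quad\text{for some }s\in J,\ r\in\{0,\dots,d\}\setminus J.\tag{2.5}$$
If $J=\{s:a_s=0\}$ were nonempty, (2.5) would contradict $\partial_s\Psi^a(\theta)=0$. So $a>0$.

Suppose that $M_{(k)}(\theta)$ is not an M-matrix. Then some nonzero $y\ge0$ with $y_k=0$ satisfies $\nabla\psi_r(\theta)\cdot y\ge0$ for $r\ne0,k$. The same inequality is automatic for $r=0,k$. Since $\nabla\Psi^a(\theta)=0$, all these numbers vanish. This contradicts (2.5) with $J$ the support of $y$.

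Finally, let $k$ be a bottleneck. The point $\theta$ is the unique minimizer of $\Psi^a$, and $\theta^j(\bar\lambda)\ne\theta$ for $j\ne k$. So (2.4) gives $a_j<1$. □

At $\theta=\theta^k(\bar\lambda_k)$, Lemma 2.2 lets us define vectors $v^k$ and $w^k$ by
$$v^k_k=1,\quad w^k_k=0,\qquad\nabla\psi_r(\theta)\cdot v^k=0,\quad\nabla\psi_r(\theta)\cdot w^k=-1\quad(r\ne0,k).$$
They satisfy
$$w^k_r>0\ \ (r\ne k),\qquad\nabla(\psi_0+\psi_k)(\theta)\cdot v^k=0,\qquad\theta\le\theta_kv^k.\tag{2.6}$$
For the last inequality, note that $\psi_r(0)=\psi_r(\theta)$ implies $\nabla\psi_r(\theta)\cdot\theta\ge0$ for $r\neq 0,k$. Hence $M_{(k)}(\theta)$ maps the nonzero part of $\theta_kv^k-\theta$, that is, its coordinates other than $k$, to a nonnegative vector.

For $0<\lambda\le\bar\lambda$, let $\mathcal P(\lambda)$ be the set of vectors lying below some convex combination of $\theta^1(\lambda),\dots,\theta^d(\lambda)$.

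**Lemma 2.3.** *If $\theta\in\Theta$ is stable and $\Psi(\theta)\ge-\lambda$, then $\theta\in\mathcal P(\lambda)$.*

*Proof.* Put $c_r=-\psi_r(\theta)\ge0$ for $r\ge1$, and $s=\sum_rc_r/\kappa_r$. For a probability vector $p$, convexity shows that $\theta'=\sum_rp_r\theta^r$ satisfies
$$\psi_r(\theta')\le-p_r\kappa_r\ \ (r\ge1),\qquad\psi_0(\theta')\le\sum_rp_r\kappa_r-\lambda.$$
If $s>1$, take $p_r=c_r/(s\kappa_r)$ and $a=a(\theta)<\mathbf 1$. Then
$$\Psi^a(\theta')\le-\lambda+s^{-1}\sum_r(1-a_r)c_r<\Psi(\theta)+\sum_r(1-a_r)c_r=\Psi^a(\theta),$$
although $\theta$ minimizes $\Psi^a$. So $s\le1$, and we may choose $p_r\ge c_r/\kappa_r$. Then (2.1) gives $\theta\le\theta'$. □

## 3. Decay parameter

For $0<\lambda\le\bar\lambda$, put
$$U_j(\lambda)=\{\theta\in\Theta:\ \theta\le\theta^j(\lambda),\ \theta\ne\theta^j(\lambda),\ \Psi(\theta)\ge-\lambda\}.$$
Call $\lambda$ *admissible* if every point of $U_1(\lambda)\cup\dots\cup U_d(\lambda)$ is stable. We construct a Lyapunov function for each admissible $\lambda$, and then prove that $\lambda_{\mathcal C}$ is admissible.

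Finite sums of exponentials are used for related purposes in [10] and by Dupuis and Wang [6]. Here we integrate over convex bodies.

**Lemma 3.1.** *Let $\lambda$ be admissible. Put $\mathcal B=\{k:\bar\lambda_k=\lambda\}$, which may be empty, and let $\rho(x)$ be the smallest of $|x|$ and the numbers $|x|-x_k$, $k\in\mathcal B$. There are points $\bar\theta^j\ge\theta^j$ $(1\le j\le d)$ such that*
$$\bar\theta^k_k=\theta^k_k>\bar\theta^j_k\quad\text{and}\quad\bar\theta^k_j>\theta^k_j\qquad(k\in\mathcal B,\ j\ne k).\tag{3.1}$$
*There are also $\delta,\rho_0>0$ and a function $V=\int f_\theta\,m(d\theta)$, with $m$ a finite measure on a compact subset of $\Theta$, such that*
$$V(x)\asymp\sum_je^{\bar\theta^j\cdot x}\prod_r(1+x_r)^{-1},\tag{3.2}$$
$$(Q+\lambda)V(x)\le-\delta V(x)\quad\text{if }\rho(x)>\rho_0.\tag{3.3}$$

*Proof.* Let $k\in\mathcal B$ and $j\ne k$. Then $\theta^k_k>\theta^j_k$, since otherwise Lemma 2.1(iii) would put the unstable point $\theta^k$ in $U_j(\lambda)$.

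Set $\bar\theta^k=\theta^k+\varepsilon w^k$ for $k\in\mathcal B$, and $\bar\theta^j=\theta^j+\varepsilon M(\theta^j)^{-1}\mathbf 1$ for $j\notin\mathcal B$. For small $\varepsilon$, (3.1) holds and $\psi_r(\bar\theta^j)<0$ for all $r,j\ge1$. Let
$$\Omega_j=\{\theta\in\Theta:\theta\le\bar\theta^j\}.$$
This compact convex set lies in the box $[0,\bar\theta^j]$ and contains a cube with top corner $\bar\theta^j$.

*Step 1. For small $\varepsilon$, every $\theta\in\Omega_j$ with $\Psi(\theta)\ge-\lambda$ lies in $\mathcal P(\lambda)$.*

Otherwise there are counterexamples $\theta_{(n)}$, with the same $j$, along a sequence $\varepsilon_n\to0$. We may assume that they converge. They are unstable by Lemma 2.3, so their limit is unstable. By admissibility the limit is $\theta^j$, and then $j=k\in\mathcal B$ by Lemma 2.2.

Passing to a subsequence, write $\theta_{(n)}=\theta^k+t_ny+o(t_n)$ with $t_n\downarrow0$ and $|y|=1$. Then $y_k\le0$. At $\theta^k$ we have $\nabla\psi_r\cdot y\le0$ for $r\ne0,k$. With $a$ from Lemma 2.2(ii), we also have
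$$0\le\nabla\Psi\cdot y=\sum_{r\ne0,k}(1-a_r)\nabla\psi_r\cdot y.$$
Every term therefore vanishes, so $y$ is a negative multiple of $v^k$. By (2.6) and $\sum_i\theta^i>0$, for some $c>0$ and all large $n$,
$$\theta_{(n)}\le(1-ct_n)\theta^k+o(t_n)\mathbf 1\le(1-ct_n)\theta^k+ct_n\,d^{-1}\sum_i\theta^i.$$
Thus $\theta_{(n)}\in\mathcal P(\lambda)$, a contradiction. Fix $\varepsilon$ accordingly.

*Step 2. A compact set on which $\Psi<-\lambda$.*

Let $J$ be a nonempty set of nodes, not of the form $\{k\}$ with $k\in\mathcal B$. Call $(j,J)$ *relevant* if some probability vector $\xi$ supported in $J$ satisfies $\bar\theta^j\cdot\xi=\max_i\bar\theta^i\cdot\xi$.

We may always choose $\xi\notin\{e_k:k\in\mathcal B\}$. Indeed, if $\xi=e_k$ with $k\in\mathcal B$, then (3.1) gives $j=k$ and allows us to move a little mass to another node of $J$. For such a choice, $\bar\theta^i\cdot\xi>\theta^i\cdot\xi$ for every $i$. Hence the compact set
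$$Z=\bigcup_{(j,J)\text{ relevant}}\{\theta\in\Omega_j:\theta_r=\bar\theta^j_r\text{ for }r\in J\}$$
is disjoint from $\mathcal P(\lambda)$. By Step 1, $\lambda+\Psi\le-3\delta$ on $Z$ for some $\delta>0$.

*Step 3. The function $V$.*

For $N>0$ define
$$V(x)=\sum_j\int_{\Omega_j}e^{\theta\cdot(x-N\mathbf 1)}\,d\theta.$$
Comparing $\Omega_j$ with the box and the cube gives (3.2). Let $m_x$ be the probability measure on the disjoint union of the $\Omega_j$ with density $e^{\theta\cdot(x-N\mathbf 1)}/V(x)$. Then
$$\frac{(Q+\lambda)V(x)}{V(x)}=\int(\lambda+\Psi)\,dm_x+\sum_{r:x_r=0}\int|\psi_r|\,dm_x.\tag{3.4}$$

Suppose that $x_r=0$, and condition on $j$ and on the coordinates other than $\theta_r$. Then $\theta_r$ has density proportional to $e^{-N\theta_r}$ on an interval. At the left endpoint $\psi_r=0$, because lowering $\theta_r$ preserves all other constraints. Hence $\int|\psi_r|\,dm_x\le L/N$, where $L$ is a common Lipschitz constant of the $\psi_r$ on the sets $\Omega_j$. Fix $N\ge dL/\delta$.

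Now let $\rho(x)\to\infty$ along a sequence. Pass to a subsequence on which $x/|x|\to\xi$ and each coordinate is either constant or tends to infinity. Let $J$ be the set of coordinates that tend to infinity. It supports $\xi$ and is of the kind considered in Step 2. By (3.2), the density of $m_x$ on $\Omega_j$ is at most
$$C\exp\big(\bar\theta^j\cdot x-\max_i\bar\theta^i\cdot x\big)\prod_r(1+x_r)e^{-(\bar\theta^j_r-\theta_r)x_r}.$$
So every weak limit of $m_x$ is carried by $Z$. The upper limit of (3.4) is therefore at most $-2\delta$, which proves (3.3). □

Let $\sigma$ be the first return time to the state $\mathbf 1$. Put $T=\sigma\wedge\tau$ and $F(\lambda)=E_{\mathbf 1}[e^{\lambda\sigma};\sigma<\tau]$. If $q$ is the total jump rate at $\mathbf 1$, the renewal equation gives
$$G_\lambda(\mathbf 1,\mathbf 1)=\frac1{(q-\lambda)(1-F(\lambda))},\qquad\lambda<\lambda_{\mathcal C}.\tag{3.5}$$
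Hence $F(\lambda_{\mathcal C})\le1$, which also implies $\lambda_{\mathcal C}<q$.

**Lemma 3.2.** (i) *$\tau<\infty$ almost surely, and $\lambda_{\mathcal C}>0$.*

(ii) *$E_{\mathbf 1}g(T)\le CE_{\mathbf 1}[g(\sigma);\sigma<\tau]$ for all nondecreasing $g\ge0$.*

(iii) *If $\theta\in\mathcal D$ and $E^\theta_{\mathbf 1}T<\infty$, then $\theta$ is stable.*

*Proof.* (i) All points near $0$ are stable. By Lemma 2.1(ii), every small $\lambda>0$ is therefore admissible, with $\mathcal B=\emptyset$. Since $V\ge V(0)>0$, (3.3) shows that hitting and return times of the finite set $\{|x|\le\rho_0\}$ have exponential moments. As $0$ is accessible, a geometric trials argument gives an exponential moment for $\tau$.

(ii) Take a jump sequence from $\mathbf 1$ that reaches $0$ before returning, and whose last jump is $e_r\to0$. Replace that jump by a fixed self-avoiding path in $\mathcal C$ from $e_r$ to $\mathbf 1$. For each $r$ this map is injective, multiplies probabilities by a positive constant, and does not shorten the duration.

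(iii) We have $E^\theta_{\mathbf 1}\tau=E^\theta_{\mathbf 1}T/P^\theta_{\mathbf 1}(\tau<\sigma)<\infty$. Let $t_r\le E^\theta_{\mathbf 1}\tau$ be the expected busy time of node $r$. Dynkin's formula for $X$ gives
$$(t_1,\dots,t_d)M(\theta)=\mathbf 1+(E^\theta_{\mathbf 1}\tau)\nabla\psi_0(\theta)>0.$$
By (C-3) applied to the transpose, $M(\theta)$ is an M-matrix. Multiplying by its inverse gives $(E^\theta_{\mathbf 1}\tau)\,a_r(\theta)<t_r$, so $a(\theta)<\mathbf 1$. □

The following estimate is the key step. It controls a tilted network through the idle time of a single node.

**Lemma 3.3.** *Let $0<\lambda\le\bar\lambda$, $x\in\mathcal C$, and let $S\le\tau$ be a stopping time. Then*
$$E_x\big[e^{\lambda S}f_{\theta^j}(X(S))\big]=f_{\theta^j}(x)+\kappa_jE_x\int_0^Se^{\lambda t}f_{\theta^j}(X(t))1\{X_j(t)=0\}\,dt.\tag{3.6}$$
*For each $\theta\in U_j(\lambda)$ there is $C$, independent of $x$ and $S$, such that*
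$$f_\theta(x)E^\theta_xS\le C\,E_x\big[e^{\lambda S}f_{\theta^j}(X(S))\big].\tag{3.7}$$

*Proof.* Let $I(t)$ be the idle time of node $j$ up to time $t$. If $\lambda<\bar\lambda$, then $\theta^j$ is stable, so $S<\infty$ under both $P$ and $P^{\theta^j}$ by Lemma 3.2(i). Apply (2.2) and (2.3) to the identity
$$e^{\kappa_jI(S)}=1+\kappa_j\int_0^Se^{\kappa_jI(t)}\,dI(t).$$
This gives (3.6). The case $\lambda=\bar\lambda$ follows by monotone convergence.

Now let $\theta\in U_j(\lambda)$ and $\ell=\theta^j-\theta\ge0$. Put
$$\varepsilon_r=\psi_r(\theta^j)-\psi_r(\theta)-\nabla\psi_r(\theta)\cdot\ell=\sum_zb_r(z)e^{\theta\cdot z}(e^{\ell\cdot z}-1-\ell\cdot z)\ge0.$$
Then $\varepsilon:=\varepsilon_0+\varepsilon_j>0$. Otherwise $\ell\cdot z=0$ for every jump of $b_0$ and $b_j$. This would give $\theta\in\Theta_j(\lambda)$, contrary to the minimality of $\theta^j$.

Since $\theta\in\Theta$, we have $\lambda+\Psi_y(\theta)\ge\lambda+\Psi(\theta)\ge0$ for all states $y$. The drift of $\ell\cdot X$ at $y$ under $P^\theta$ is therefore
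$$\Psi_y(\theta^j)-\Psi_y(\theta)-\sum_{r\in A(y)}\varepsilon_r\le(\kappa_j+\varepsilon)1\{y_j=0\}-\varepsilon.$$
Apply Dynkin's formula at $S\wedge t$, use $\ell\cdot X\ge0$, and let $t\to\infty$. This gives
$$\varepsilon E^\theta_xS\le\ell\cdot x+(\kappa_j+\varepsilon)E^\theta_xI(S).$$
Multiply by $f_\theta(x)$. We have $(\ell\cdot x)f_\theta(x)\le f_{\theta^j}(x)$. By (2.2), $\lambda+\Psi_y(\theta)\ge0$ and $\theta\le\theta^j$, the quantity $f_\theta(x)E^\theta_xI(S)$ is at most the expected integral in (3.6). This proves (3.7). □

**Theorem 3.1.** *Under (A1)–(A3), $0<\lambda_{\mathcal C}\le\bar\lambda$ and $\lambda_{\mathcal C}$ is admissible. Moreover,*
$$E_{\mathbf 1}[\sigma e^{\bar\lambda\sigma};\sigma<\tau]=\infty.\tag{3.8}$$

*Proof.* Let $k$ be a bottleneck and $0<\lambda<\bar\lambda$. Then $\theta^k(\lambda)$ is stable and $X(T)\le\mathbf 1$. So (2.2) and (2.3) give
$$E_{\mathbf 1}[Te^{\bar\lambda T}]\ge E_{\mathbf 1}^{\theta^k(\lambda)}T.$$
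The map $\theta\mapsto E^\theta_{\mathbf 1}T$ is a sum, over finite jump sequences, of nonnegative continuous functions. It is thus lower semicontinuous. It is infinite at $\theta^k(\bar\lambda)$ by Lemmas 2.2(ii) and 3.2(iii). Letting $\lambda\uparrow\bar\lambda$ and using Lemma 3.2(ii) proves (3.8). Hence $F(\lambda)=\infty$ for $\lambda>\bar\lambda$, and $\lambda_{\mathcal C}\le\bar\lambda$.

Let $\theta\in U_j(\lambda_{\mathcal C})$. By (3.7) and Lemma 3.2(ii), $E^\theta_{\mathbf 1}T\le CF(\lambda_{\mathcal C})<\infty$. So $\theta$ is stable by Lemma 3.2(iii). □

The next theorem gives explicit tests for strict inequality and for equality.

**Theorem 3.2.** *Assume (A1)–(A3).*

(i) *If $\theta^j_k(\bar\lambda)\ge\theta^k_k(\bar\lambda)$ for a bottleneck $k$ and some $j\ne k$, then $\lambda_{\mathcal C}<\bar\lambda$.*

(ii) *Fix a node $k$, and evaluate $\theta^k$ and $\kappa_k$ at $\lambda=\bar\lambda_k$. Suppose that some $\phi\in\mathcal D$ with $\phi_k=0$ satisfies, for all nodes $r\ne k$,*
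$$\phi_r\ge\theta^k_r,\qquad-\psi_r(\phi)\ge\lambda+\psi_0(\phi)+\frac{\kappa_k}{\lambda}(\psi_0+\psi_k)(\phi).$$
*Then $\lambda_{\mathcal C}=\bar\lambda_k$ and the process is $\lambda_{\mathcal C}$-transient. The hypothesis holds after the rates $b_r$, $r\ne0,k$, are multiplied by a large enough constant.*

*Proof.* (i) By (3.1), $\bar\lambda$ is not admissible.

(ii) Put $g=(\psi_0+\psi_k)(\phi)\ge0$ and $f=g(f_{\theta^k}-1)+\lambda(f_\phi-1)\ge0$. Then
$$(Q+\lambda)f(x)=g\kappa_k1\{x_k=0\}f_{\theta^k}(x)+\lambda(\lambda+\Psi_x(\phi))f_\phi(x)-\lambda(\lambda+g).$$
This vanishes on the $k$th axis. Elsewhere it is negative, by the hypothesis, $\kappa_k\ge\lambda$, and $f_{\theta^k}\le f_\phi$ on $\{x_k=0\}$. Hence $G_\lambda<\infty$, and $\bar\lambda_k\le\lambda_{\mathcal C}\le\bar\lambda\le\bar\lambda_k$.

For the last claim, let $\phi$ be $\theta^k+\varepsilon w^k$ with its $k$th coordinate replaced by $0$. For small $\varepsilon$, $\psi_r(\phi)<0$ for $r\ne0,k$. Rescaling these $b_r$ changes none of $\bar\lambda_k$, $\theta^k$, $\psi_0$ and $\psi_k$. □

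## 4. Recurrence, transiency and quasi-stationary distributions

In this section $\theta^k$, $\mathcal B$, $\rho_0$ and $V$ are those of Lemma 3.1 for $\lambda=\lambda_{\mathcal C}$. Thus $\mathcal B$ is empty if $\lambda_{\mathcal C}<\bar\lambda$, and is the set of bottlenecks otherwise.

Let $\Lambda=2\sum_{r,z}b_r(z)$, and let $\Pi$ be the restriction of $I+(Q+\lambda_{\mathcal C})/\Lambda$ to $\mathcal C$. This matrix is nonnegative and irreducible, with positive diagonal, and
$$e^{\lambda_{\mathcal C}t}p_{xy}(t)=\sum_ne^{-\Lambda t}\frac{(\Lambda t)^n}{n!}\Pi^n(x,y).\tag{4.1}$$
Put $\mathcal G_u=\sum_nu^n\Pi^n$. Then $G_\lambda=u\mathcal G_u/\Lambda$ for $\lambda=\lambda_{\mathcal C}-\Lambda(1-u)/u$. So each entry of $\mathcal G_u$ has radius of convergence $1$.

We use the meromorphic Fredholm theorem [17, Theorem XIII.13]. Let $A$ be a meromorphic family of compact operators on a connected open set, whose principal parts have finite rank. If $I-A$ is invertible at one point, then $(I-A)^{-1}$ is meromorphic. The comparison below with a saturated, tilted chain follows an idea used by McDonald [16] for overflow problems.

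**Lemma 4.1.** *Each $\mathcal G_u(x,y)$ extends meromorphically across every point of the unit circle other than $1$. Near $u=1$ it is a meromorphic function of $\zeta=\sqrt{1-u}$. If $\mathcal B=\emptyset$, it is meromorphic in $u$ at $1$.*

*Proof.* Choose an integer $m_0>\rho_0$ such that $H_0=\{x\in\mathcal C:\max_rx_r\le m_0\}$ contains the two given states. For $k\in\mathcal B$ define
$$Y_k=\{y\in\mathbf Z_+^d:y_k=0,\ |y|\le\rho_0\},\qquad\Sigma_k=Y_k+\mathbf Ze_k,\qquad H_k=\{x\in\Sigma_k:x_k>m_0\}.$$
The union $H=H_0\cup\bigcup_{k\in\mathcal B}H_k$ is disjoint and contains all $x\in\mathcal C$ with $\rho(x)\le\rho_0$. Let $\varphi=1$ on $H_0$ and $\varphi=f_{\theta^k}$ on $H_k$. By (3.1) and (3.2), $V(x)\asymp\varphi(x)/(1+|x|)$ on $H$.

*Step 1. Excursions.*

An excursion is a path $\omega=(x^0,\dots,x^n)$ in $\mathcal C$, with $n\ge1$, that meets $H$ exactly at its two ends. Let $\Pi(\omega)$ be the product of the entries of $\Pi$ along it. Put $n(\omega)=n$ and
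$$\|\omega\|=n+\sum_i|x^i-x^{i-1}|,\qquad\hat\Pi(\omega)=\Pi(\omega)\varphi(x^n)/\varphi(x^0).$$
Consider the matrix $\Pi_\eta(x,y)=\Pi(x,y)e^{2\eta(1+|y-x|)}$. The mixing measure of $V$ has compact support in the open set $\mathcal D$. Hence $(\Pi_\eta V-\Pi V)/V\to0$ uniformly as $\eta\downarrow0$. By (3.3), we can fix $\eta>0$ such that $\Pi_\eta V\le V$ off $H$ and $\Pi_\eta V\le CV$ everywhere. Iteration gives
$$\sum_\omega\Pi(\omega)e^{2\eta\|\omega\|}V(\text{end of }\omega)\le CV(x).\tag{4.2}$$
Here the sum runs either over all excursions from $x$, or over all paths of a given length from $x$ that have not yet returned to $H$. Since $(1+|y|)/(1+|x|)\le Ce^{\eta|x-y|}$, we obtain
$$\sum_{\omega:x\to y}\hat\Pi(\omega)e^{\eta\|\omega\|}\le C,\qquad x,y\in H.\tag{4.3}$$
So $\hat K_u(x,y)=\sum_{\omega:x\to y}\hat\Pi(\omega)u^{n(\omega)}$ is analytic for $|u|<e^\eta$. For small $u$,
$$(I-\hat K_u)^{-1}(x,y)=\mathcal G_u(x,y)\varphi(y)/\varphi(x).\tag{4.4}$$
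If $\mathcal B=\emptyset$, then $\hat K_u$ is a finite matrix and the proof is finished.

*Step 2. The saturated chain.*

Fix $k\in\mathcal B$. Let $x_k$ range over all of $\mathbf Z$, and consider the discrete-time chain that jumps from $x$ by $z\neq0$ with probability
$$\Lambda^{-1}\sum_{r\in A(x)\cup\{k\}}b_r(z)e^{\theta^k\cdot z}$$
and otherwise stays put. It is invariant under shifts by $e_k$, and is irreducible by (A1). By (2.3), a path $\omega$ from $x$ to $y$ inside $\{x_k>0\}$ has probability $\Pi(\omega)e^{\theta^k\cdot(y-x)}$. In particular, the holding probabilities are positive.

Any finite family of its excursions from $\Sigma_k$, shifted far enough along $e_k$, is a family of excursions from $H$. Hence (4.3) also holds for this chain. In the same way, (4.2) and the bound $V(y)\ge cf_{\theta^k}(y)/(1+y_k)$ show that an excursion lasts more than $n$ steps with probability at most $Ce^{-2\eta n}$. By the definition of $v^k$ and (2.6), $v^k\cdot X$ is a martingale for this chain. Its increment over an excursion therefore has mean zero.

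Let $K^0_u$ be the excursion kernel of this chain on $\Sigma_k$. Its symbol is the finite matrix
$$\mathsf k(u,z)_{yy'}=\sum_{m\in\mathbf Z}K^0_u(y,y'+me_k)z^m,\qquad y,y'\in Y_k.$$
It is analytic for $|u|<e^\eta$ and $e^{-\eta}<|z|<e^\eta$, and $\mathsf k(1,1)$ is stochastic and irreducible.

For $|u|\le1$ and $|z|=1$, the matrix $I-\mathsf k(u,z)$ is singular only at $(1,1)$. Indeed, a nonzero null vector $f$ has constant modulus by the maximum principle. It then satisfies $f(y)=u^nz^mf(y')$ for every possible excursion of length $n$ from $y$ to $y'+me_k$. A holding step gives $u=1$. A path from $y$ to $y+e_k$ then gives $z=1$.

Near $(1,1)$, let $\chi(u,z)$ be the simple eigenvalue close to $1$, and $\pi(u,z)$ its rank-one projection. At $(1,1)$,
$$\partial_u\chi>0,\qquad\partial_z\chi=0,\qquad\partial_z^2\chi>0.$$
The first derivative is the mean excursion length. For the other two, conjugate $\mathsf k(1,e^t)$ by $\operatorname{diag}(e^{tv^k\cdot y})$. The derivative of the conjugated matrix at $t=0$ annihilates constants. So $\partial_z\chi=0$, and $\partial_z^2\chi$ is the stationary mean square increment of $v^k\cdot X$ over an excursion. This is positive by irreducibility.

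It follows that $\chi(1-\zeta^2,z)=1$ has exactly the two roots $z(\pm\zeta)$ near $1$, where $z(\zeta)=1+c\zeta+\cdots$ is analytic and $c>0$.

By Fourier inversion,
$$(I-K^0_u)^{-1}(y+me_k,\,y'+m'e_k)=\frac1{2\pi i}\oint_{|z|=1}z^{m-m'-1}(I-\mathsf k(u,z))^{-1}_{yy'}\,dz.$$
Let $W$ be multiplication by $e^{-\eta|x|/4}$ on $\ell^2$, and put $R^0=W(I-K^0_u)^{-1}W$. The formula shows that $R^0$ is an analytic family of Hilbert–Schmidt operators on the unit disc and near each boundary point other than $1$.

For $u$ close to $1$, move the contour to a fixed circle of radius slightly greater than $1$ and less than $e^{\eta/4}$. The new integral is analytic in $u$ at $1$. The pole that was crossed contributes
$$z(\zeta)^{m-m'-1}\,\pi(u,z(\zeta))_{yy'}\big/\partial_z\chi(u,z(\zeta)).$$
Therefore
$$R^0=A_0(\zeta^2)+\zeta^{-1}A_1(\zeta),\tag{4.5}$$
where $A_0,A_1$ are analytic Hilbert–Schmidt families and $A_1(\zeta)$ has rank one, also at $\zeta=0$. In particular, the saturated chain is recurrent.

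*Step 3. Perturbation.*

Form the abstract disjoint union of $H_0$ and the strips $\Sigma_k$, $k\in\mathcal B$. It contains a copy of $H$. Define three kernels on it:

- $K^0$ is the direct sum of the kernels of Step 2 and the zero kernel on $H_0$.
- $K^1$ is $K^0$ with all entries between $H_k$ and $\Sigma_k\setminus H_k$ set to zero.
- $K^2$ is $K^1$ with its block on $H\times H$ replaced by $\hat K$.

Excursions that stay in $\{x_k>m_0\}$ are common to $\hat K$ and $K^0$. So an excursion from $x$ to $y$ that contributes to a difference of these kernels satisfies $\|\omega\|\ge n(\omega)+\max(|x|,|y|)-C$. By (4.3),
$$|K^i_u(x,y)-K^0_u(x,y)|\le Ce^{-\eta(|x|+|y|)/2},\qquad|u|<e^\eta.$$
Thus $D^i=W^{-1}(K^i_u-K^0_u)W^{-1}$ is an analytic Hilbert–Schmidt family. For small $u$,
$$R^i:=W(I-K^i_u)^{-1}W=(I-R^0D^i)^{-1}R^0.$$
Apply the Fredholm theorem first in $u$, away from $1$, and then in $\zeta$ near $0$, using (4.5). By (4.4), the continuation of $R^2$ is the required one. □

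The next lemma counts the contributions of the bottlenecks.

**Lemma 4.2.** *If $\mathcal B\ne\emptyset$ and $\mathcal G_1<\infty$, then the matrix $(\partial_\zeta\mathcal G(x,y)|_{\zeta=0})_{x,y\in\mathcal C}$ has rank $|\mathcal B|$.*

*Proof.* Write $R^i_\pm=R^i(\pm\zeta)$ and $D=D^j-D^i$, which is even in $\zeta$. The resolvent identities $R^j=R^i+R^jDR^i=R^i+R^iDR^j$ give
$$R^j_+-R^j_-=(I+R^j_+D)(R^i_+-R^i_-)(I+DR^j_-).\tag{4.6}$$
The outer factors have inverses $I-R^i_+D$ and $I-DR^i_-$.

The entries of $R^1$ and $R^2$ stay bounded as $\zeta\downarrow0$. This is because $\mathcal G_1<\infty$, and the saturated chain can reach each half of its strip from the other. So $R^1$ and $R^2$ are analytic at $\zeta=0$.

By (4.5) and (4.6) with $(i,j)=(0,1)$, the restriction of $\partial_\zeta R^1(0)$ to $\Sigma_k$ has rank at most two. It is block diagonal, with one block for each half of the strip. We show that neither block vanishes.

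Start the saturated chain at a point $x$ of one half $H'$, and let $N$ be its first visit to the other half. By recurrence, $N<\infty$ almost surely, and
$$E_xu^N=\sum_{y\in H',\ y'\in\Sigma_k\setminus H'}(I-K^1_u)^{-1}(x,y)\,K^0_u(y,y').$$
Here $|K^0_u(y,y')|\le Ce^{-\eta(|y|+|y'|)/2}$. If the block on $H'$ vanished, we would therefore have $1-E_xu^N=O(1-u)$, so $E_xN<\infty$. Optional stopping would give $E_x[v^k\cdot X_N]=v^k\cdot x$. This is impossible for $x$ far out in $H'$, since $v^k\cdot y-y_k$ is bounded on $\Sigma_k$.

So each block has rank one, and $\partial_\zeta R^1(0)$ has rank $|\mathcal B|$ on $H$. Both $K^1$ and $K^2$ are block diagonal with respect to $H$ and its complement. By (4.6) with $(i,j)=(1,2)$, $\partial_\zeta R^2(0)$ also has rank $|\mathcal B|$ on $H$. Since $m_0$ can be arbitrarily large, (4.4) completes the proof. □

We can now prove the main results.

**Theorem 4.1.** *Assume (A1)–(A3). There are $\beta\in\{0,\frac12,\frac32\}$ and constants $c(x,y)>0$ such that, for all $x,y\in\mathcal C$, as $t\to\infty$,*
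$$p_{xy}(t)\sim c(x,y)\,t^{-\beta}e^{-\lambda_{\mathcal C}t},\qquad P_x(\tau>t)\sim c(x)\,t^{-\beta}e^{-\lambda_{\mathcal C}t},$$
*where $c(x)=\lambda_{\mathcal C}^{-1}\sum_rc(x,e_r)b_r(-e_r)$. Exactly one of the following holds.*

(I) *$\lambda_{\mathcal C}<\bar\lambda$, the process is $\lambda_{\mathcal C}$-positive, and $\beta=0$.*

(II) *$\lambda_{\mathcal C}=\bar\lambda$, the process is $\lambda_{\mathcal C}$-null, and $\beta=\frac12$.*

(III) *$\lambda_{\mathcal C}=\bar\lambda$, the process is $\lambda_{\mathcal C}$-transient, and $\beta=\frac32$.*

*Proof.* Let $\mathcal F_{xy}(u)$ be the first-passage generating functions of $\Pi$, so that
$$\mathcal G_u(x,y)=\delta_{xy}+\frac{\mathcal F_{xy}(u)}{1-\mathcal F_{yy}(u)}.$$
Since the radius of convergence is $1$, we have $\mathcal F_{yy}(1)\le1$, and then $\mathcal F_{xy}(1)<\infty$ by irreducibility. As $\Pi(y,y)>0$, $\mathcal F_{yy}(u)\ne1$ for $|u|\le1$, $u\ne1$. So there are no poles on the unit circle away from $1$. By Lemma 4.1, $\mathcal G_u(x,y)$ is analytic in a slit disc $\{|u|<1+\varepsilon\}\setminus[1,\infty)$.

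By (3.5) and Lemma 4.1, $F$ is meromorphic in $\zeta$ at $0$. It is bounded for $\zeta>0$, hence analytic there.

If $\lambda_{\mathcal C}<\bar\lambda$, then $F$ is analytic in $u$ at $1$. By Pringsheim's theorem, $\mathcal G_u(\mathbf 1,\mathbf 1)$ is singular at $1$, so $F(\lambda_{\mathcal C})=1$. The pole is simple because $F'(\lambda_{\mathcal C})>0$.

If $\lambda_{\mathcal C}=\bar\lambda$, then (3.8) forces $F=F(\bar\lambda)-c\zeta+O(\zeta^2)$ with $c>0$. Here either $F(\bar\lambda)=1$ or $F(\bar\lambda)<1$.

In these three cases, the first nonconstant term in the Laurent expansion of $\mathcal G(\mathbf 1,\mathbf 1)$ is a positive multiple of $\zeta^{-2}$, $\zeta^{-1}$ and $-\zeta$, respectively. By irreducibility, $\partial_u\mathcal G_u(x,y)\asymp\partial_u\mathcal G_u(\mathbf 1,\mathbf 1)$ as $u\uparrow1$. So the same holds for every entry.

By the transfer theorem of Flajolet and Odlyzko [7], a function that is analytic in the slit disc and is $O(|1-u|^s)$ at $1$ has coefficients $O(n^{-s-1})$. Applying it to the remainder gives $\Pi^n(x,y)\sim c(x,y)\Lambda^\beta n^{-\beta}$ with $c(x,y)>0$.

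The asymptotics of $p_{xy}(t)$ now follow from (4.1) and the concentration of the Poisson law. They determine the type of the process. Finally, $\tau$ has density $\sum_rp_{xe_r}(t)b_r(-e_r)$, and integration gives its tail. □

**Theorem 4.2.** *Assume (A1)–(A3). For every $x\in\mathcal C$, the law $P_x(X(t)\in\cdot\mid\tau>t)$ converges in total variation to $\nu_x=c(x,\cdot)/c(x)$. This is a quasi-stationary distribution:*
$$\sum_y\nu_x(y)p_{yz}(t)=e^{-\lambda_{\mathcal C}t}\nu_x(z),\qquad z\in\mathcal C.$$
*In cases I and II, $\nu_x$ does not depend on $x$. In case III, the dimension of the linear span of $\{\nu_x:x\in\mathcal C\}$ equals the number of bottlenecks.*

*Proof.* Theorem 4.1 gives pointwise convergence, and $\nu_x(\mathcal C)\le1$ by Fatou's lemma. The sum in $\Pi^{n+1}(x,z)=\sum_y\Pi^n(x,y)\Pi(y,z)$ is finite, because only $|y|\le|z|+1$ contributes. Passing to the limit gives $\nu_x\Pi=\nu_x$, and (4.1) gives the stated invariance.

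Summing $\nu_xQ=-\lambda_{\mathcal C}\nu_x$ over $\mathcal C$ is legitimate since the rates are bounded. It gives
$$\lambda_{\mathcal C}\,\nu_x(\mathcal C)=\sum_r\nu_x(e_r)b_r(-e_r)=\lambda_{\mathcal C}.$$
So $\nu_x$ is a probability measure, and Scheffé's lemma gives convergence in total variation.

In the recurrent cases I and II, the $\lambda_{\mathcal C}$-invariant measure is unique up to a factor [1, Chapter 5]. In case III, $(c(x,y))$ is a constant multiple of the matrix in Lemma 4.2. □

## 5. Two nodes with blocked arrivals

Let $d=2$ and $b_0=0$. For $0<\lambda\le\bar\lambda$, put
$$\theta^0=(\theta^2_1,\theta^1_2),\qquad s_1=\theta^1_1-\theta^2_1,\qquad s_2=\theta^2_2-\theta^1_2,$$
so that $\theta^k=\theta^0+s_ke_k$. By Lemma 2.1(iii), at least one $s_k$ is positive, so $\theta^0\in\mathcal D$. By (2.5), $\partial_2\psi_1$ and $\partial_1\psi_2$ are positive. Since $\psi_1(\theta^2)=\psi_2(\theta^1)=0$, it follows that $\theta^0>0$. Define
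$$\Delta(\lambda)=\frac{\lambda+\Psi(\theta^0)}{s_1s_2},\qquad g_1=-\frac{\psi_1(\theta^0)}{s_2},\qquad g_2=-\frac{\psi_2(\theta^0)}{s_1},$$
$$h_r(x)=g_r\,f_{\theta^0}(x)\,\frac{e^{s_rx_r}-1}{s_r},\qquad r=1,2.$$
These are difference quotients, and are read as derivatives when a denominator vanishes. For example, if $s_2=0$, then $\Delta=-\partial_2\Psi(\theta^0)/s_1$, $g_1=\partial_2\psi_1(\theta^0)$ and $h_2=g_2x_2f_{\theta^0}$. With this reading, $g_1,g_2>0$ and $\Delta$ is left-continuous.

For the network of [15], let $B_r(e^{\theta_1},e^{\theta_2})=e^{\theta_r}\psi_r(\theta)$ be the generating functions used there. Let $(\xi_1,\eta_1)$ be the least positive solution of $B_1=-\lambda\xi$, $B_2=0$. Let $(\xi_2,\eta_2)$ be that of $B_1=0$, $B_2=-\lambda\eta$. Then
$$\Delta(\lambda)=\frac{\lambda-\mu_1\gamma_{12}(\eta_2-\eta_1)/\xi_2-\mu_2\gamma_{21}(\xi_1-\xi_2)/\eta_1}{\log(\xi_1/\xi_2)\,\log(\eta_2/\eta_1)}.\tag{5.1}$$

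**Theorem 5.1.** *Assume (A1)–(A3), $d=2$ and $b_0=0$. Case I, II or III holds according as $\Delta(\bar\lambda)$ is negative, zero or positive. In case I, $\lambda_{\mathcal C}$ is the unique zero of $\Delta$ in $(0,\bar\lambda]$. In cases I and II, $h_1+h_2$, evaluated at $\lambda_{\mathcal C}$, is a positive $\lambda_{\mathcal C}$-invariant vector for $Q$ on $\mathcal C$.*

*Proof.* We use a finite sum of exponentials whose boundary terms cancel, in the spirit of Dieker and Moriarty [5]. Put
$$h=h_1+h_2-\Delta\,(f_{\theta^0}-1).$$
Let $L_r$ be the translation-invariant generator on $\mathbf Z^2$ with rates $b_r$. Then $L_rf_\theta=\psi_r(\theta)f_\theta$, and so
$$L_1h_1=-\lambda h_1-g_1(g_2+s_2\Delta)f_{\theta^0},\qquad L_1h_2=g_1g_2f_{\theta^0},\qquad L_1f_{\theta^0}=-g_1s_2f_{\theta^0}.$$
These identities remain true when some $s_r=0$. Thus $L_1h=-\lambda h_1$, and likewise $L_2h=-\lambda h_2$. Since $h_r$ vanishes on $\{x_r=0\}$,
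$$Qh=-\lambda(h_1+h_2)<0,\qquad(Q+\lambda)h=-\lambda\Delta\,(f_{\theta^0}-1)\qquad\text{on }\mathcal C.\tag{5.2}$$

We claim that $h>0$ on $\mathcal C$. As $x_r\to\infty$, the nonnegative function $h_r/f_{\theta^0}$ tends to $\infty$ if $s_r\ge0$. If $s_r<0$, it tends to $g_r/|s_r|$, which exceeds $\Delta=(\lambda-g_1s_2-g_2s_1)/(s_1s_2)$. So $h$ is bounded below. Since $Qh<0$, $h(0)=0$ and $\tau<\infty$, optional stopping proves the claim.

By (5.2), $\Delta(\lambda)\ge0$ therefore implies $\lambda\le\lambda_{\mathcal C}$, and $\Delta(\lambda)>0$ implies $G_\lambda<\infty$.

Conversely, suppose that $G_\lambda<\infty$. Then $\Phi(x)=E_xe^{\lambda\tau}$ is finite. By (3.6) with $S=\tau$, $\Phi$ dominates $f_{\theta^1}$ and $f_{\theta^2}$, and hence $f_{\theta^0}$. So $h_r\le C\Phi$ whenever $s_r\ne0$.

If, say, $s_2=0$, then $\theta^0=\theta^2\in U_1(\lambda)$. We have $E^{\theta^2}_x\tau\ge cx_2$, because emptying takes at least $x_2$ jumps. So (3.7) again gives $h_2\le C\Phi$. Thus $h\le C\Phi$ in all cases.

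If $\Delta(\lambda)\le0$, then $e^{\lambda t}h(X(t))$ is a submartingale by (5.2) and (A2). This would give
$$h(x)\le CE_x[e^{\lambda\tau};\tau>t]\to0,$$
a contradiction. Hence $G_\lambda<\infty$ if and only if $\Delta(\lambda)>0$, and $\Delta$ can vanish only at $\lambda_{\mathcal C}$.

This settles the cases $\Delta(\bar\lambda)\ge0$. If $\Delta(\bar\lambda)<0$, left-continuity gives $\lambda_{\mathcal C}<\bar\lambda$. Then $G_{\lambda_{\mathcal C}}=\infty$ by Theorem 4.1, so $\Delta(\lambda_{\mathcal C})\le0$. Left-continuity gives $\Delta(\lambda_{\mathcal C})=0$. The last assertion follows from (5.2). □

**Remark 5.1.** Consider a supercritical blocked network with any $d\ge2$, satisfying (A1) and (A2). Let $e^{\theta^*}<\mathbf 1$ be the vector of extinction probabilities [15, Lemma 2.2]. Each $\psi_r$ vanishes at $\theta^*$ and at $0$. If all nodes have positive arrival rates, it is strictly convex between these points. Then $M(\theta^*)(-\theta^*)>0$, so $\theta^*$ is stable.

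By (2.2), the tilted network has transition function $p_{xy}(t)e^{\theta^*\cdot(y-x)}$. Tilting by $\theta^*$ only translates the functions $\psi_r$, so $\bar\lambda$ and $\Delta$ are unchanged. Theorems 4.1 and 5.1 thus remain true, with $\{t<\tau<\infty\}$ in place of $\{\tau>t\}$. Theorem 4.2 applies to the process conditioned on $\tau<\infty$.

## 6. Examples

**Example 6.1.** Take two identical nodes with service rate $28$. Single arrivals come at rate $5$ and are blocked at empty nodes. A served customer moves to the other node with probability $p\le\frac12$ and otherwise leaves. Then
$$B_1(\xi,\eta)=B_2(\eta,\xi)=5\xi^2-33\xi+28p\eta+28(1-p),$$
and both nodes are bottlenecks.

Let $p=\frac12$. The point $(8/5,7/5)$ solves $B_1=-4\xi$, $B_2=0$. There
$$M=\begin{pmatrix}13&-49/4\\-16&19\end{pmatrix}$$
is an M-matrix. So this is the least solution by (2.1), and $4<\bar\lambda$ by Lemma 2.2. Formula (5.1) gives $\Delta(4)=0$. Hence $\lambda_{\mathcal C}=4$ and the process is $\lambda_{\mathcal C}$-positive, with invariant vector
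$$h(i,j)=5^{-i-j}\big(8^i7^j+7^i8^j-2\cdot7^{i+j}\big).$$
The identity $Qh=-4h$ can also be checked by substitution. The formula of [15] gives $19-2\sqrt{70}\approx2.27$.

Let $p=\frac1{50}$. Restricting (1.2) to the diagonal gives $\bar\lambda\ge(\sqrt{27.44}-\sqrt5)^2>9$. Also $1\le\eta_1<\xi_1\le33/5$. So at $\bar\lambda$ the numerator of (5.1) exceeds $9-\frac{56}{50}\cdot\frac{28}5>0$, and the denominator is positive. Case III holds, and by Theorem 4.2 the Yaglom limit depends on the initial state.

The maximizers in (1.2) are unique, so $\Delta(\bar\lambda)$ is continuous in $p$. Case II therefore occurs for some intermediate $p$.

**Example 6.2.** The repair network of [15, Example 5.1] is supercritical, so Remark 5.1 applies. Numerical evaluation gives $\bar\lambda_1\approx1.40$ and $\bar\lambda_2\approx1.311$. At $\bar\lambda$ one finds $(\xi_1,\eta_1)\approx(0.445,0.393)$ and $(\xi_2,\eta_2)\approx(0.331,0.636)$. The numerator of (5.1) is about $0.29$, and the denominator is positive. This gives case III with $\lambda_{\mathcal C}\approx1.311$, in place of the value $1$ reported there.

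**Example 6.3.** Consider a stable Jackson network with single arrivals, throughputs $\alpha_k>0$ and routing matrix $\Gamma$. Solving the equations of Lemma 2.1(i) recovers the rates of [10]:
$$\bar\lambda_k=\frac{(\sqrt{\mu_k}-\sqrt{\alpha_k})^2}{[(I-\Gamma)^{-1}]_{kk}}.$$
For queues in series with arrival rate $\alpha$, we have $\theta^k(\bar\lambda_k)=\frac12\log(\mu_k/\alpha)\,(e_1+\dots+e_k)$.

If all stations other than $k$ are sufficiently fast, Theorems 3.2(ii) and 4.1 give
$$P_x(\tau>t)\sim c(x)\,t^{-3/2}e^{-(\sqrt{\mu_k}-\sqrt\alpha)^2t}.$$
If instead two stations share the smallest service rate $\mu$, then Theorem 3.2(i) applies. The tail of the busy period is then asymptotically a pure exponential, with a rate strictly below $(\sqrt\mu-\sqrt\alpha)^2$.
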